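\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ON}{\mathtt{ON}}
\newcommand{\OPT}{\mathtt{OPT}}

\begin{document}

\title{Online Weighted Throughput In A Fading Channel:\\ A Counterexample And Short Proofs Of The Correct Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic online scheduling of equal-length weighted packets with deadlines over a fading channel, with restarts allowed. Li and Zhang stated that their algorithm {\tt SEMI-GREEDY} is $2.618$-competitive, and that ratio $2$ is achievable when the fade states are known. Both statements are false, as three packets show. We correct the first with a proof of a few lines: the ratio of {\tt SEMI-GREEDY}($\alpha$) is exactly the sum of $1 + \alpha$ and $\alpha / (\alpha - 1)$, rather than their maximum. The same charging lemma, together with matching lower bounds, gives the optimal deterministic ratios. These are about $4.546$ when the channel is visible exactly one transmission ahead, and $4$ when all fade states are known.
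\end{abstract}


\section{Introduction}

On a wireless channel, the time needed to send a packet varies with the signal strength. When packets carry values and deadlines, a transmitter must repeatedly decide whether to finish the current packet or abandon it for a more valuable one. In this paper, we ask how much value is lost by making these decisions online.

Li and Zhang~\cite{LZ09} proposed {\tt SEMI-GREEDY}($\alpha$), which switches to a packet worth at least $\alpha$ times the current one. Their main theorem asserts a competitive ratio of at most $\max\{1 + \alpha, \ \alpha / (\alpha - 1)\}$, which is $\phi^2 \approx 2.618$ when $\alpha$ is the golden ratio $\phi$. For known fade states, they assert ratio $2$ for an algorithm ${\tt EDF}_2$.

The special case of a constant channel has been studied as the scheduling of equal-length jobs with restarts. Woeginger~\cite{W94} proved that $4$ is the optimal deterministic ratio when jobs have no slack. For arbitrary deadlines, Chan et al.~\cite{CLTW04} showed that the greedy broadcast algorithm of Kim and Chwa~\cite{KC04} is $5$-competitive. Abort rules that also consult deadlines reached $4.56$ in~\cite{FZ08} and $4.24$ in~\cite{N11}. Recently, Borodin, He and Mottu~\cite{BHM26} reached $4$.

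The main theorem of~\cite{LZ09} is false, so we cannot prove it as stated. We refute it (Theorem~\ref{thm:false}) and give a short proof of the exact bound for the same algorithm, for every $\alpha > 1$ and arbitrary fade states (Theorem~\ref{thm:sg}). This proof is the classical charging argument for constant channels (see~\cite{W94, CLTW04, DJN09}), cut down to use one fact: a transmission that starts later cannot end earlier. We then determine the constants that should replace $2.618$ and $2$ when any deterministic algorithm is allowed. The first, about $4.546$ under the look-ahead of Assumption~\ref{as:look}, is new to our knowledge (Theorems~\ref{thm:lower} and~\ref{thm:cover}). The second is $4$, and we obtain it by adapting ideas of~\cite{W94, BHM26} (Theorems~\ref{thm:lower} and~\ref{thm:lazy}). None of our proofs relies on a cited result.


\section{Model}

We use the model of~\cite{LZ09}. Time step $t = 0, 1, 2, \ldots$ is the interval $[t, t + 1)$, and it has a {\em fade state} $q_t \in [0, l]$. There are finitely many packets, all of length $l > 0$. A packet $p$ has an integer release time $r_p$, an integer deadline $d_p$ and a value $w_p > 0$. Each step serves at most one packet, and a packet is sent in consecutive steps. Thus a transmission started at time $t$ finishes at time
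\[
F(t) := \min\{u > t : \ q_t + \cdots + q_{u - 1} \ge l\},
\]
where $\min \emptyset = \infty$ and $F(\infty) = \infty$. Since fade states are nonnegative, {\em $F$ is nondecreasing}. A packet is {\em delivered} if its transmission finishes by its deadline, and the objective is the total value delivered.

\begin{definition}
{\bf Preemption-restart.} A transmission may be aborted at any integer time. Its progress is lost, but the packet may be started again.
\end{definition}

A packet $p$ is {\em pending} for an algorithm at time $t$ if $r_p \le t$, $F(t) \le d_p$, and the algorithm has not delivered $p$ by time $t$. Starting any other packet earns nothing, and we regard it as idling. At each time, deliveries and releases precede the algorithm's decision. We call $p$ {\em tight} if $d_p = F(r_p)$.


\section{Algorithms and Analysis}

An online algorithm learns of a packet at its release time. We compare it with an optimal offline schedule, the {\em adversary}, which we may assume never aborts. We write $\ON$ and $\OPT$ for their total values.

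\begin{definition}
{\bf Competitive ratio.} A deterministic online algorithm is {\em $k$-competitive} if, for some constant $\delta$, every instance satisfies $\OPT \le k \cdot \ON + \delta$. Its {\em competitive ratio} is the infimum of such $k$.
\end{definition}

All our upper bounds have $\delta = 0$. When the fade states are unknown, Li and Zhang grant enough look-ahead to ensure that a packet started now will succeed unless it is aborted. We make this precise as follows.

\begin{assumption}
\label{as:look}
At time $t$, the online algorithm knows $q_u$ for all $u < F(t)$, and no later fade state.
\end{assumption}

Only Theorem~\ref{thm:lower}(b) depends on this exact formulation. The algorithms of Section~\ref{sec:unknown} merely need to know which packets are pending.


\subsection{Lower bounds on the competitive ratio}

The algorithms {\tt SEMI-GREEDY}($\phi$) and ${\tt EDF}_2$ of~\cite{LZ09} start a packet whenever they are idle and one is pending. They abort it for an arrival worth at least $\phi$ times and $2$ times as much, respectively.

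\begin{theorem}
\label{thm:false}
{\tt SEMI-GREEDY}($\phi$) and ${\tt EDF}_2$ have competitive ratio at least $3$, even on the known constant channel $q_t = l / 2$.
\end{theorem}

\begin{proof}
Each transmission takes two steps. Consider three packets, written as $(r_p, d_p, w_p)$:
\[
p_1 = (0, 2, 1), \qquad p_2 = (1, 6, 2), \qquad p_3 = (2, 4, 3).
\]
Both algorithms start $p_1$ and abort it for $p_2$ at time $1$. They keep $p_2$ at time $2$, since $3 < 2 \phi < 4$. When $p_2$ finishes at time $3$, nothing is pending, so they gain $2$. The adversary sends $p_1, p_3, p_2$ in this order and gains $6$. Repeating the instance every six steps overcomes any additive constant.
\end{proof}

The example also locates the error in the analysis of {\tt SEMI-GREEDY} in~\cite{LZ09}. That analysis bounds the charges from aborted packets and from never-started packets separately, and takes the larger bound. Here $p_2$ receives charges of both kinds.

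Changing the algorithm cannot rescue either constant. For the rest of the paper, let $a \approx 1.883$ and $b \approx 2.132$ be the unique positive numbers with
\begin{equation}
\label{eq:ab}
\frac{1}{a} + \frac{1}{b} = 1, \qquad b^2 = a^2 + 1.
\end{equation}

\begin{theorem}
\label{thm:lower}
Every deterministic online algorithm has competitive ratio
\begin{enumerate}
\item[(a)] at least $4$, even over constant channels known in advance;
\item[(b)] at least $b^2 \approx 4.546$, if fade states are revealed as in Assumption~\ref{as:look}.
\end{enumerate}
\end{theorem}

Part (a) is Woeginger's bound~\cite{W94} in discrete time, and both parts use his device of increasing offers. The upper bounds in the following sections can be read independently of this proof.

\begin{proof}
Let $R = 4$ in (a) and $R = b^2$ in (b). Fix $0 < \epsilon < 1$, an integer $K \ge 50 / \epsilon$, and $N = K^{2K} + 1$. By simulating the algorithm, we build an instance with $\OPT \ge 1$ and $\OPT \ge R \cdot \ON / (1 + \epsilon)$. This suffices, since the construction can be run with all values scaled up to overcome $\delta$.

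{\em The channel.} Every step has fade state $l / N$ or $0$. Steps of the first kind are called {\em ticks}, so a transmission needs $N$ ticks. Packets are released only at ticks. Each is either tight, and can then be started only on release, or {\em loose}, meaning $d_p = F(r_p) + 2N$. In (a), all steps are ticks and all packets are tight.

In (b), after the algorithm's decision at a tick $t$, we may make a {\em cut}: we set $q_u = 0$ for $F(t) \le u < F(t) + 2N$. These states have not yet been revealed. All other steps are ticks. A cut does not affect transmissions begun by time $t$, but no packet released by time $t$ can be started afterwards. From now on we measure time in ticks. A loose packet released at $\tau$ can still be started at $\tau + 2N$ if no cut is made at or after $\tau$.

{\em The rounds.} Let $L_j = K^{2K + 1 - j}$. Round $j \ge 1$ begins in the following situation.
\begin{itemize}
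\item The algorithm has delivered nothing. At time $\tau$ it has just started a newly released packet $p$ of value $w$. No other packet released so far can be started later.
\item The adversary holds a schedule of value $\rho_j w$ that omits $p$ and ends by $\tau + N - L_j$.
\end{itemize}
To begin, we release tight packets of values $1$ and $5$ at times $0$ and $N - 1$. If the algorithm does not start the second one, then $\ON \le 1$ and $\OPT \ge 5$, and we stop. Otherwise round $1$ begins with $\rho_1 = 1 / 5$.

In (a), let $c_j = 2$. In (b), let $c_j = b$ for odd $j$ and $c_j = a$ for even $j$. In both cases $1 / c_j + 1 / c_{j + 1} = 1$. In round $j$, put $C = c_j^2 / (1 + \epsilon)$. If $\rho_j \ge C$, we stop. Otherwise, let $\Delta = (C - \rho_j) / K$. For $i = 1, \ldots, K$, until the algorithm accepts an offer by starting it on release, we release an {\em offer} of value $i \Delta w$ at time
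\[
t_i = \tau + N - L_j + (i - 1) L_{j + 1}.
\]
Note that $\tau < t_i < \tau + N$. In (b), offers are loose in odd rounds and tight in even rounds. We cut after every declined loose offer and after every accepted tight offer.

If all $K$ offers are declined, the adversary appends the last one to its schedule, and we stop. Whenever we stop in round $j$, the algorithm gains at most $w$ and the adversary holds at least $C w$. In an even round of (b), $p$ is loose and there has been no cut since its release, so the adversary also sends $p$ at $\tau + 2N$. By~(\ref{eq:ab}), $\OPT \ge R w / (1 + \epsilon)$ in every case.

If offer $i$ is accepted, then $p$ is lost. The adversary appends offer $i - 1$, or nothing if $i = 1$. Its schedule ends by $t_i + N - L_{j + 1}$, so round $j + 1$ begins, with
\[
\rho_{j + 1} = \frac{\rho_j + (i - 1) \Delta}{i \Delta} = 1 + \frac{\rho_j - \Delta}{i \Delta}.
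\]

{\em Termination.} We show by induction that $\psi_j := \rho_j / c_j^2 - 1 / c_j$ grows by at least $1 / K$ per round. From $\psi_j \ge \psi_1$ and $c_j \le c_1$ we get $\rho_j / c_j^2 \ge \rho_1 / c_1^2 > 1 / 25$. Hence $\rho_j > \Delta$, and $\rho_{j + 1}$ is smallest when $i = K$. With $z = 1 - \rho_j / C > 0$, this gives
\[
\rho_{j + 1} \ \ge \ \frac{1}{z} - \frac{1}{K} \ \ge \ 2 c_{j + 1} - c_{j + 1}^2 z - \frac{1}{K},
\]
where the second step uses $(1 - c_{j + 1} z)^2 \ge 0$. Therefore
\[
\psi_{j + 1} \ \ge \ \frac{1}{c_{j + 1}} - z - \frac{1}{K} \ = \ \psi_j + \frac{\epsilon \rho_j}{c_j^2} - \frac{1}{K} \ \ge \ \psi_j + \frac{1}{K}.
\]
Now $\psi_1 > -1$, and offers are made in round $j$ only if $\psi_j < 1$. Such a round has $j \le 2K$. So all the times $t_i$ are integers, and the construction stops.
\end{proof}


\subsection{Assume neither the fade states nor the packets are known in advance}
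\label{sec:unknown}

At a given time, let $i$ be the packet being sent, with $w_i = 0$ if there is none. Let $h$ be a pending packet of maximum value, with ties broken in any way. The algorithm of~\cite{LZ09} applies the following rule at every time.

\begin{algorithm}[H]
\caption{{\tt SEMI-GREEDY}($\alpha > 1$)}
\begin{algorithmic}[1]
\IF{$h$ exists and $w_h \ge \alpha \cdot w_i$}
\STATE Start $h$, aborting $i$ if it exists.
\ENDIF
\end{algorithmic}
\end{algorithm}

One definition and one lemma serve all our upper bounds.

\begin{definition}
{\bf Runs and chains.} A {\em run} is one attempt by the online algorithm to send a packet. Number the runs $1, \ldots, m$ in time order. Run $j$ sends a packet $p_j$ of value $v_j$ during $[s_j, e_j)$. It is either {\em successful}, with $e_j = F(s_j)$, or {\em aborted}, with $e_j < F(s_j)$. Splitting the sequence of runs after each successful run divides it into {\em chains}.
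\end{definition}

\begin{lemma}
\label{lem:charge}
Suppose the online algorithm never idles while a packet is pending. Then $\OPT = \sum_j (x_j + y_j)$, where
\begin{enumerate}
\item $x_j$ is $0$ or the value of one packet that is pending at some time in $[s_j, e_j)$;
\item $y_j$ is $0$ or $v_j$, and it is $0$ unless run $j$ is successful and $F(e_j) \le d_{p_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the adversary start $p$ at time $t$. If some run $j$ has delivered $p$ by then, charge $w_p$ to $y_j$; here $F(e_j) \le F(t) \le d_p$. Otherwise $p$ is pending at $t$, so $t \in [s_j, e_j)$ for some $j$, and we charge $w_p$ to $x_j$. The adversary is then busy until $F(t) \ge F(s_j) \ge e_j$, so $x_j$ is charged only once.
\end{proof}

Let $G_n = 1 + \alpha^{-1} + \cdots + \alpha^{-n}$. The bound stated in~\cite{LZ09} is $\max\{1 + \alpha, \ G_n\}$, where $n$ measures the length of a chain. The correct bound is the following.

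\begin{theorem}
\label{thm:sg}
Let $\alpha > 1$, and let Assumption~\ref{as:look} hold. If no chain of {\tt SEMI-GREEDY}($\alpha$) has more than $n$ aborted runs, then $\OPT \le (1 + \alpha G_n) \cdot \ON$, and this factor is best possible for every $n \ge 0$. Hence the competitive ratio is exactly
\[
1 + \frac{\alpha^2}{\alpha - 1} \ = \ (1 + \alpha) + \frac{\alpha}{\alpha - 1}.
\]
It equals $2 \phi^2 \approx 5.236$ at $\alpha = \phi$, and its minimum is $5$, at $\alpha = 2$.
\end{theorem}

\begin{proof}
Every packet pending during run $j$ is worth less than $\alpha v_j$, so $x_j \le \alpha v_j$. Values grow by a factor of at least $\alpha$ along a chain, so $\sum_j v_j \le G_n \cdot \ON$. By Lemma~\ref{lem:charge},
\[
\OPT \ = \ \sum_j y_j + \sum_j x_j \ \le \ \ON + \alpha \sum_j v_j \ \le \ (1 + \alpha G_n) \cdot \ON.
\]

For sharpness, take $q_t = l / N$ with $N = n + 3$, and a small $\epsilon > 0$. For $j = 0, \ldots, n$, release a packet $f_j$ of value $\alpha^j$ at time $j (N - 1)$, and a packet $g_j$ of value $(1 - \epsilon) \alpha^{j + 1}$ at time $j N + 1$. All are tight except $f_n$, whose deadline is $(n + 2) N + 1$. Since $j (N - 1) < j N + 1 < (j + 1)(N - 1)$, the algorithm declines $g_j$ while sending $f_j$, and then aborts $f_j$ for $f_{j + 1}$ if $j < n$. It delivers only $f_n$. The adversary sends $g_0, \ldots, g_n, f_n$, which is worth $1 + (1 - \epsilon) \alpha G_n$ times as much. Scaling the values overcomes any additive constant.
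\end{proof}

Two thresholds suffice to close the gap between $b^2$ and $5$. We say that another packet {\em covers} $p$ at time $t$ if it has been released, the algorithm has not delivered it, its deadline is at least $d_p$, and its value is at least $w_p / a$. If the adversary sends $p$ after the algorithm has delivered it, a cover guarantees that the algorithm also has something valuable left to send.

\begin{algorithm}[H]
\caption{{\tt COVER}}
\begin{algorithmic}[1]
\STATE Set $\alpha = b^2 / a \approx 2.414$ if $i$ exists and is covered. Otherwise set $\alpha = a^2 / b \approx 1.663$.
\STATE Apply the rule of {\tt SEMI-GREEDY}($\alpha$).
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:cover}
Under Assumption~\ref{as:look}, {\tt COVER} is $b^2$-competitive, where $b^2 \approx 4.546$. This is optimal among deterministic algorithms.
\end{theorem}

\begin{proof}
Call run $j$ {\em covered} if $p_j$ is covered at some time in $[s_j, e_j)$, and {\em exposed} otherwise. The covering packet is still undelivered at time $e_j$. Define a potential $\Phi_j = b v_j$ for a covered run and $\Phi_j = a v_j$ for an exposed run, with $\Phi_{m + 1} = 0$. The abort rule gives $x_j \le (b^2 / a) v_j$ and $x_j \le (a^2 / b) v_j$ in the respective cases. By~(\ref{eq:ab}),
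\[
\Phi_j + x_j \le b^2 v_j \ \mbox{ if run $j$ is covered}, \qquad \Phi_j + x_j \le a^2 v_j \ \mbox{ if it is exposed}.
\]
We claim that $\Phi_j + x_j + y_j$ is at most $\Phi_{j + 1}$ for an aborted run, and at most $\Phi_{j + 1} + b^2 v_j$ for a successful run. Recall that $y_j = 0$ for an aborted run.
\begin{enumerate}
\item Assume run $j$ is covered and aborted. Then $v_{j + 1} \ge (b^2 / a) v_j$, so $\Phi_{j + 1} \ge a v_{j + 1} \ge b^2 v_j$.

\item Assume run $j$ is exposed and aborted. We need $\Phi_{j + 1} \ge a^2 v_j$, which is clear if $v_{j + 1} \ge a v_j$. Otherwise, since $a < b^2 / a$, the abort used the lower threshold. So the more valuable packet $p_{j + 1}$ does not cover $p_j$, and hence has an earlier deadline. Then $p_j$ covers $p_{j + 1}$, and $\Phi_{j + 1} = b v_{j + 1} \ge a^2 v_j$.

\item Assume run $j$ is exposed and successful. Then $a^2 v_j + y_j \le (a^2 + 1) v_j = b^2 v_j$.

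\item Assume run $j$ is covered and successful. We need $y_j \le \Phi_{j + 1}$. If $y_j > 0$, then $F(e_j) \le d_{p_j}$, so the covering packet is pending at $e_j$. A run with $v_{j + 1} \ge v_j / a$ starts at that time, and $\Phi_{j + 1} \ge v_j = y_j$.
\end{enumerate}
Summing over $j$ gives $\Phi_1 + \OPT \le b^2 \cdot \ON$. Optimality is Theorem~\ref{thm:lower}(b).
\end{proof}


\subsection{Assume the fade states are known in advance, but the packets are not}

The algorithm can now tell whether $h$ can wait until $i$ is finished, and in that case it need not abort. Postponing aborts is the idea behind the latest-start rule of Borodin, He and Mottu~\cite{BHM26}, of which the following is a variant. Passing a charge on to the next chain, as our proof does, also appears in~\cite{ZL26}.

\begin{algorithm}[H]
\caption{{\tt LAZY}}
\begin{algorithmic}[1]
\STATE If no packet is being sent, start $h$ if it exists.
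\STATE If $i$ has been running since time $s$, abort it for $h$ exactly when $w_h \ge 2 w_i$ and $F(F(s)) > d_h$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:lazy}
Assume all fade states are known in advance. Then {\tt LAZY} is $4$-competitive. This is optimal among deterministic algorithms.
\end{theorem}

\begin{proof}
Put $v_{m + 1} = 0$. If $x_j > 2 v_j$, then at some time during run $j$ the algorithm declined a packet $h$ with $w_h \ge x_j$, because $F(F(s_j)) \le d_h$. This packet is still pending at $e_j \le F(s_j)$, so $v_{j + 1} \ge x_j$. Thus $x_j \le \max\{2 v_j, \ v_{j + 1}\}$ for every run. For an aborted run this maximum is $v_{j + 1}$. Summing gives $\sum_j x_j \le 2 \cdot \ON + \sum_j v_j$, and hence
\[
\OPT \ \le \ 2 \cdot \ON + \sum_j (v_j + y_j).
\]
It remains to show that a chain ending with run $j$ contributes at most $2 v_j$ to the last sum. This is clear for a chain of one run. In a longer chain, the last abort required $d_{p_j} < F(F(s_{j - 1})) \le F(e_j)$, so $y_j = 0$. The values at least double along the chain, so they sum to at most $2 v_j$. Therefore $\OPT \le 4 \cdot \ON$. Optimality is Theorem~\ref{thm:lower}(a).
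\end{proof}

The qualitative conclusion of~\cite{LZ09}, that knowing the fade states helps, is thus correct. Compared with Assumption~\ref{as:look}, full knowledge lowers the optimal deterministic ratio from $b^2 \approx 4.546$ to $4$.


\begin{thebibliography}{9}

\bibitem{BHM26}
A.~Borodin, C.~He, and N.~Mottu.
Revisiting real-time interval and throughput maximization.
arXiv:2607.16163, 2026.

\bibitem{CLTW04}
W.-T.~Chan, T.-W.~Lam, H.-F.~Ting, and P.~W.~H.~Wong.
New results on on-demand broadcasting with deadline via job scheduling with cancellation.
In {\em Proc.\ COCOON}, LNCS 3106, pages 210--218, 2004.

\bibitem{DJN09}
C.~D\"urr, {\L}.~Je\.z, and Nguyen Kim Thang.
Online scheduling of bounded length jobs to maximize throughput.
arXiv:0902.2209, 2009.

\bibitem{FZ08}
S.~P.~Y.~Fung, F.~Zheng, W.-T.~Chan, F.~Y.~L.~Chin, C.~K.~Poon, and P.~W.~H.~Wong.
Improved on-line broadcast scheduling with deadlines.
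{\em Journal of Scheduling}, 11(4):299--308, 2008.

\bibitem{KC04}
J.-H.~Kim and K.-Y.~Chwa.
Scheduling broadcasts with deadlines.
{\em Theoretical Computer Science}, 325(3):479--488, 2004.

\bibitem{LZ09}
F.~Li and Z.~Zhang.
Online maximizing weighted throughput in a fading channel.
arXiv:0904.4530, 2009.

\bibitem{N11}
Nguyen Kim Thang.
Improved online scheduling in maximizing throughput of equal length jobs.
In {\em Proc.\ Computer Science Symposium in Russia (CSR)}, 2011.

\bibitem{W94}
G.~J.~Woeginger.
On-line scheduling of jobs with fixed start and end times.
{\em Theoretical Computer Science}, 130(1):5--16, 1994.

\bibitem{ZL26}
Z.~Zhou and X.~Li.
Online throughput with equal slack: Processing times and weights.
arXiv:2612.23689, 2026.

\end{thebibliography}

\end{document}
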